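# No Schedule Gives Projected Langevin Algorithms a Polynomial Rate on Every Smooth Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin algorithms search for global minima by adding Gaussian noise to gradient steps. Lamperski analyzed the projected stochastic gradient Langevin algorithm (PSGLA) on compact convex sets, and stated that it reaches expected suboptimality $\epsilon$ in time polynomial in $\epsilon^{-1}$. In this paper, we determine what can be guaranteed for a fixed loss when all step sizes and temperatures may be chosen with full knowledge of that loss. On every convex body, we construct a single $C^\infty$ loss for which, under every schedule, the suboptimality after $T$ steps is at least $(\log T)^{-1-o(1)}$ with probability tending to one. Thus $\exp(\epsilon^{-1+o(1)})$ steps are necessary. We also find the exact threshold. Every loss admits the rate $o(\log\log T/\log T)$, while any one prescribed rate of this order fails for a generic loss with interior minimizers.

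## 1 Introduction

The noise in a Langevin algorithm lets it leave local minima, but also keeps it from settling at a global one. The usual remedy is to vary the temperature and step size during the run. For many losses this works well: a noisy phase selects the right basin and gradient descent finishes the job. We ask whether some schedule always works well, if we may cool, reheat and quench in any pattern and tailor the pattern to the loss.

**Related Work.** Raginsky et al. (2017) gave non-asymptotic guarantees for non-convex learning with Langevin algorithms. Lamperski (2021) treated compact convex constraints, and Zheng and Lamperski (2022) improved the sampling rate on polyhedra. Daeijavad and Asoodeh (2026) found the sharp exponential order of the mixing time of the projected chain with constant parameters.

The second part of Proposition 3 of Lamperski (2021) asserts that $O(\epsilon^{-\rho})$ steps give expected suboptimality $\epsilon$, for each $\rho>4$. Its proof needs an inverse temperature $\beta$ of order at least $1/\epsilon$ and a run length exponential in $\beta$. The dependence of $\beta$ on $\epsilon$ is lost when these requirements are combined. The estimates of that paper do give suboptimality $O(\log\log T/\log T)$, and its sampling results are unaffected. This leaves open whether better tuning gives the polynomial bound.

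The theory of simulated annealing identifies cooling rates that give convergence (Chiang et al., 1987; Hajek, 1988). Rates under logarithmic cooling appear in Rubenthaler et al. (2006), Tang and Zhou (2021), and Kontoyiannis and Meyn (2026). Slow convergence of these schedules does not rule out others. On a finite state space, suitable horizon-dependent schedules converge polynomially, and Catoni (1992) found the optimal exponent for monotone cooling. Ozgul et al. (2026) give losses on which decaying steps are exponentially faster than small constant steps. Oracle lower bounds (Nemirovski and Yudin, 1983) also do not answer our question, because they hide the loss from the algorithm.

**Contributions.** We construct one smooth loss that defeats all schedules at all large horizons. So the polynomial bound is false, even with loss-dependent constants and exponents. We then show that the rate $O(\log\log T/\log T)$ can be improved to $o(\log\log T/\log T)$, and no further. The results hold on every convex body, in every dimension. They are lower bounds for an individual problem, in the spirit of Antos and Lugosi (1998).

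Under an arbitrary schedule the iterates need never approach equilibrium. Our main tool is therefore a comparison of barrier-crossing probabilities that holds for all schedules. It uses the duality of Siegmund (1976) and a coupling by change of measure, as in Arnaudon et al. (2006).

## 2 Setup

### 2.1 Notation and Terminology

The set $\mathcal K\subset\mathbb R^n$ is compact and convex, with non-empty interior and diameter $D$. The projection onto it is $\Pi_{\mathcal K}$, and $\mathcal B(x,r)$ is a closed Euclidean ball. We write $\mathcal L(x)$ for the law of $x$ and $W_1$ for the $1$-Wasserstein distance. The letter $C$ denotes a constant that may change between occurrences.

### 2.2 The Algorithm with a General Schedule

A *schedule* of length $T$ is any sequence of step sizes $\eta_k\in(0,1/2]$ and inverse temperatures $\beta_k\in(0,\infty)$, for $0\le k<T$. The iterates are
$$
x_{k+1}=\Pi_{\mathcal K}\Big(x_k-\eta_k\nabla_xf(x_k,\xi_k)+\sqrt{2\eta_k/\beta_k}\,w_k\Big).
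$$
The $w_k$ are standard Gaussian vectors and the data $\xi_k$ are IID. All of these are independent of each other and of $x_0\in\mathcal K$. The law of $x_0$ is arbitrary but fixed.

We keep the assumptions of Lamperski (2021), with the gradient Lipschitz constant normalized to one. That is, $\nabla_xf(\cdot,\xi)$ is $1$-Lipschitz, and its deviation from the gradient of $\bar f=\mathbb Ef(\cdot,\xi)$ is uniformly sub-Gaussian. We fix $u\ge1$ with $\|\nabla\bar f\|\le u$ on $\mathcal K$. A loss is *deterministic* if $f=\bar f$. Our lower bounds use only deterministic losses.

The best achievable suboptimality is
$$
\mathcal E_f(T)=\inf_{\text{schedules of length }T}\mathbb E[\bar f(x_T)]-\min_{\mathcal K}\bar f .
$$
The schedule may depend on $f$, $\mathcal K$, $T$ and $\mathcal L(x_0)$. Noiseless steps and idle steps are limits of admissible steps, so allowing them changes none of the results. In particular, $\mathcal E_f$ is non-increasing.

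## 3 Main Results

### 3.1 One Loss That Is Hard at Every Horizon

Our main theorem is proved in Subsection 3.4.

**Theorem 1.** *Let $x^\star$ be an interior point of $\mathcal K$ with $\mathbb P(x_0=x^\star)=0$. There is a deterministic loss $f\in C^\infty(\mathbb R^n)$, with $1$-Lipschitz gradient and unique minimizer $x^\star$, and a sequence $\epsilon_T=(\log T)^{-1-o(1)}$, such that*
$$
\lim_{T\to\infty}\ \sup_{\text{schedules of length }T}\ \mathbb P\big(f(x_T)-f(x^\star)<\epsilon_T\big)=0 .
$$
*In particular, expected suboptimality $\epsilon$ requires $T\ge\exp(\epsilon^{-1+o(1)})$.*

Let $\mathcal F$ be the set of deterministic losses on $\mathcal K$ with $1$-Lipschitz gradient and no minimizer on $\partial\mathcal K$. The next statement shows that Theorem 1 has no analytic counterpart. It follows from standard arguments, given in Section 7.

**Proposition 2.** *If $f\in\mathcal F$ is real analytic in the interior of $\mathcal K$, then $\mathcal E_f(T)=O(T^{-\alpha})$ for some $\alpha>0$.*

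### 3.2 The Exact Threshold

With the $C^1$ norm, $\mathcal F$ is an open subset of a complete metric space. So it is a Baire space.

**Theorem 3.**

*(a) Every loss satisfying the assumptions of Subsection 2.2 has $\mathcal E_f(T)=o(\log\log T/\log T)$.*

*(b) Let $\epsilon_T>0$ satisfy $\liminf_T\epsilon_T\log T/\log\log T=0$. Then $\limsup_T\mathcal E_f(T)/\epsilon_T=\infty$ for all $f$ in a dense $G_\delta$ subset of $\mathcal F$.*

Thus a guarantee $\mathcal E_f(T)=O(\epsilon_T)$, with a loss-dependent constant, holds for all losses exactly when $\epsilon_T=\Omega(\log\log T/\log T)$. Part (b) is proved in Section 6 and part (a) in Section 7.

### 3.3 The Auxiliary Process Used for the Lower Bounds

Our losses are radial near their minimizer. Fix a schedule and an even function $F:\mathbb R\to\mathbb R$ with $1$-Lipschitz derivative. The maps $G_k(y)=y-\eta_kF'(y)$ are increasing bijections.

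We run the schedule backwards and measure time by accumulated noise variance. Set $s_k=\sum_{i=k}^{T-1}2\eta_i/\beta_i$, so that $0=s_T<\dots<s_0$. For a Brownian motion $B$, the *threshold process* started at $c$ is
$$
Y_s=c+B_s+\sum_{k<T:\ s_k\le s}\eta_kF'(Y_{s_k}),\qquad s\ge0 .
$$
It follows $B$, except that $G_k^{-1}$ is applied at time $s_k$. These maps are increasing and fix the zeros of $F'$. So $Y$ never jumps onto or over a critical point of $F$.

**Lemma 4.** *Let $0<c<d$ and $F'(d)=0$. Suppose that $\mathcal B(x^\star,d)\subset\mathcal K$, and that the deterministic loss $f$ equals $F(\|x-x^\star\|)$ on this ball. Then*
$$
\mathbb P(\|x_T-x^\star\|<c)\le\mathbb P(\|x_0-x^\star\|<d)+\mathbb P(Y\text{ hits }d\text{ before }0).
$$

We will place $c$ on top of a barrier whose two sides differ only in that the inner slope is slightly longer. Let $R>0$, $0<\theta\le1/120$ and $b\in\{4,5\}$. Put
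$$
c=(b+\theta)R,\qquad g_\pm(z)=\mp F'(c\pm Rz)/R,\qquad\kappa=60\theta .
$$
We call $c$ a *ridge* with parameters $(R,\theta,b)$ if:

- **(R1)** $g_+=g_-\ge0$ on $[0,3]$, and these functions are constant on $[1,3]$.
- **(R2)** $g_-(z+\theta)=g_+(z)$ for $1\le z\le b$.

Start $Y$ at a ridge at any fixed time. Let $Z=(Y-c)/R$, with time rescaled so that $Z$ is again driven by a standard Brownian motion. Let $\zeta$ be the exit time of $Z$ from $(-b-\theta,5)$. Let $P_{\rm in}$ and $P_{\rm out}=1-P_{\rm in}$ be the probabilities of leaving through the lower and upper ends. The lower end corresponds to $Y=0$.

A *trip* starts when $|Z|$ first reaches $1$ after a visit to $0$, and ends at the next visit to $0$. For a deterministic set of times $\mathcal S$, let $N(\mathcal S)$ be the expected number of trips that start in $\mathcal S$ before $\zeta$. Let $N^+(\mathcal S)$ be the expected number of these trips that reach $+b$.

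**Lemma 5.** *For every ridge and every schedule,*
$$
N^+(\mathcal S)\le N(\mathcal S)^\kappa P_{\rm in}^{1-\kappa}\qquad\text{and}\qquad N(\mathcal S)\le60T .
$$
*In particular, if $b=5$ and $(60T)^\kappa\le1.1$, then $P_{\rm out}\le2/3$.*

These lemmas are proved in Sections 4 and 5. We first use them to prove the main theorem.

### 3.4 Proof of Theorem 1

At each scale, the profile of the loss has a central well, a ridge, and a slightly raised copy of the central well. The copy includes all finer scales, which makes (R2) hold exactly.

*Construction.* Take $\mathcal B(x^\star,R_0)\subset\mathcal K$. Fix a smooth $\gamma:\mathbb R\to[0,1]$ that vanishes outside $(0,4)$ and equals $1$ on $[1,3]$. For $0<\theta\le1$, lengthen its plateau by setting $\gamma_\theta(z)=\gamma(z)$ for $z\le2$ and $\gamma_\theta(z)=\gamma(z-\theta)$ for $z\ge2$. For $j\ge1$, let
$$
R_j=12^{-j}R_0,\quad\theta_j=e^{-j^3},\quad\lambda_j=\frac{e^{-j^2}}{\|\gamma'\|_\infty},\quad c_j=(5+\theta_j)R_j,\quad d_j=c_j+5R_j,
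$$
$$
\Psi_j(y)=\lambda_jR_j\left[\gamma_{\theta_j}\Big(\frac{c_j-y}{R_j}\Big)-\gamma\Big(\frac{y-c_j}{R_j}\Big)\right].
$$
Then $\Psi_j$ is supported in $[R_j,d_j-R_j]$, and its integral is $\Delta_j=\lambda_jR_j^2\theta_j$. Define odd functions $\Phi_j$, supported in $[-R_{j-1},R_{j-1}]$, by unfolding the recursion
$$
\Phi_j(y)=\Psi_j(y)-\Psi_j(-y)+\Phi_{j+1}(y)+\Phi_{j+1}(y-d_j)+\Phi_{j+1}(y+d_j).
$$
The supports are as claimed because $d_j+R_j\le12R_j$.

This writes $\Phi_1$ as a series of translates and reflections of the $\Psi_j$, whose supports have disjoint interiors. The $m$th derivative of the level-$j$ part is $O(\lambda_jR_j^{1-m})$, which is summable in $j$. So $\Phi_1$ is smooth, and $|\Phi_1'|\le1$.

Set $F_j(y)=\int_0^y\Phi_j$, $F=F_1$ and $f(x)=F(\|x-x^\star\|)$. Since $F$ is smooth and even, $f$ is smooth. The eigenvalues of its Hessian have the form $F''(y)$ or $F'(y)/y$, so $\nabla f$ is $1$-Lipschitz.

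*Values of the loss.* Since $\Phi_{j+1}$ integrates to zero, $F_j(\infty)=\Sigma_j:=\sum_{i\ge j}\Delta_i$. The recursion gives:

- $F_j=F_{j+1}$ on $[0,R_j]$.
- $F_j\ge\Sigma_{j+1}$ on $[R_j,c_j]$, and $F_j\ge\Sigma_j$ on $[c_j,d_j-R_j]$.
- $F_j(y)=\Delta_j+F_{j+1}(y-d_j)$ for $y\ge d_j-R_j$.

Hence $\inf F_j\ge\min\{0,\inf F_{j+1}\}$. Since $F_j\to0$ uniformly, every $F_j$ is non-negative. The $\Delta_j$ decrease, so induction on $j$ now gives
$$
F(y)\ge\Delta_j\qquad\text{for all }y\ge c_j. \tag{1}
$$
In particular, $x^\star$ is the unique minimizer, and $f(x^\star)=0$.

*The ridges.* For $j\ge2$, the point $c_j$ is a ridge with parameters $(R_j,\theta_j,5)$. Indeed, $g_+=\lambda_j\gamma$ on $[0,4]$ and $g_-=\lambda_j\gamma_{\theta_j}$ on $[0,4+\theta_j]$. For $z\in[4,5]$, both $g_+(z)$ and $g_-(z+\theta_j)$ equal $\Phi_{j+1}(R_j(5-z))/R_j$.

*The bound.* Let $j_0=\lceil(\log\log T)^{1/3}\rceil+1$ and $J=j_0+\lceil\sqrt{j_0}\rceil$. Then $\theta_{j_0}\log T\to0$. So for large $T$, the last assertion of Lemma 5 applies to every $c_j$ with $j\ge j_0$.

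Start $Y$ at $c_J$. To reach $d_{j_0}$ before $0$, it must visit the critical points $c_J,d_J,c_{J-1},d_{J-1},\dots,c_{j_0},d_{j_0}$ in turn. By the strong Markov property, each passage from $c_j$ to $d_j$ before $0$ has conditional probability at most $2/3$. By (1) and Lemma 4,
$$
\mathbb P(f(x_T)<\Delta_J)\le\mathbb P(\|x_0-x^\star\|<d_{j_0})+(2/3)^{\sqrt{j_0}} .
$$
The right side does not depend on the schedule, and it tends to zero. Finally,
$$
\log(1/\Delta_J)=J^3+O(J^2)=\log\log T+O\big((\log\log T)^{5/6}\big).
$$
So we may take $\epsilon_T=\Delta_J$. ∎

## 4 Bounding the Algorithm by the Threshold Process

**Proof of Lemma 4.** Take $x^\star=0$, and stop $Y$ when it hits $0$ or $d$. Put $\phi_k(y)=\mathbb P(\|x_k\|<y)$ for $0\le y<d$, and $\phi_k(d)=1$. We claim that
$$
\phi_{k+1}(y)\le\mathbb E[\phi_k(Y_{s_k})\mid Y_{s_{k+1}}=y]. \tag{2}
$$
Iterating (2) gives $\phi_T(c)\le\mathbb E\phi_0(Y_{s_0})$, which implies the lemma.

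The claim is trivial for $y\in\{0,d\}$, so let $0<y<d$. Write $v=2\eta_k/\beta_k$, $x'=x_k-\eta_k\nabla f(x_k)$ and $m=\|x'\|$. If $\|x_{k+1}\|<y$, then $x_{k+1}$ is interior to $\mathcal K$, so the projection was inactive. Keep only the coordinate along $x'$, or any coordinate if $x'=0$. For a Brownian motion $B$ independent of $m$, this gives
$$
\phi_{k+1}(y)\le\mathbb P(|m+B_v|<y)=\mathbb P\Big(y+B_v>m,\ \min_{s\le v}(y+B_s)>0\Big).
$$
The equality is the reflection principle.

Now condition on $B$. If $y+B$ hits $0$ by time $v$, the last event is impossible. If it hits $d$ first, bound the probability by $1$. In the remaining case, $y'=y+B_v$ lies in $(0,d)$. The map $x\mapsto x-\eta_k\nabla f(x)$ is injective on $\mathcal K$, because $\eta_k\le1/2$. It carries the open ball of radius $G_k^{-1}(y')$ onto the open ball of radius $y'$. Therefore $\mathbb P(m<y')=\phi_k(G_k^{-1}(y'))$, which proves (2). ∎

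## 5 Comparing the Two Sides of a Ridge

During a trip of sign $\pm$, the process $|Z|$ is a Brownian motion with jumps. A jump from $z$ lands at the point $z'$ determined by $z=z'+\eta_kg_\pm(z')$.

Consider a trip that starts at time $s$. Let $p_+(s)$ be the probability that it reaches $b$, given that it is positive. Let $p_-(s)$ be the probability that it reaches $-b-\theta$, given that it is negative.

**Lemma 6.** *For every schedule and every $s$, we have $p_+(s)\le2^\kappa p_-(s)^{1-\kappa}$.*

**Proof.** Shift time so that $s=0$. Let $Z$ start at $1$, with profile $g_+$ and driving motion $B$, and let $\tau$ be its exit time from $(0,b)$. Since $g_+(0)=0$ and $g_+(b)=F'(0)/R=0$, it does not exit by a jump. By (R1) and monotonicity of the jump maps, every upward jump begins and ends above $3$.

We will add a drift that gains $\theta$ each time $Z$ climbs through $[1,2]$, and show that this drift is cheap under Girsanov's theorem.

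*The drift.* Let $I_t=\mathbf 1\{t<\tau,\ 1\le Z_t\le2\}$ and $\psi(x)=2\pi\tan(2\pi x)$. Define $U$ in $(-1/4,1/4)$ by
$$
dU_t=I_t\,(dB_t-\psi(U_t)\,dt),\qquad U_0=0 .
$$
This is a time-changed taboo process (Knight, 1969). Put $A_t=\int_0^tI$ and $Q_t=\int_0^tI\psi(U)^2$.

The function $V(x)=\cos(2\pi x)^{-1/2}\ge1$ satisfies $\frac12V''-\psi V'=(\pi^2-\psi^2/8)V$. So $V(U_t)\exp(Q_t/8-\pi^2A_t)$ is a positive local martingale. It follows that $U$ never reaches $\pm1/4$, and that
$$
\mathbb E\exp(Q_\tau/8-\pi^2A_\tau)\le1 .
$$

Next let $\varphi(z)$ equal $2z$ on $[0,1]$, equal $3-(2-z)^2$ on $[1,2]$, and equal $3$ beyond. Jumps never increase $\varphi(Z)$. By Itô's formula, $(1+\varphi(Z_t))e^{A_t/4}$ is a supermartingale up to $\tau$. Hence $\mathbb Ee^{A_\tau/4}\le3$. Since $\pi^2/49<1/4$, Hölder's inequality with exponents $50$ and $50/49$ gives
$$
\mathbb Ee^{Q_\tau/400}\le3. \tag{3}
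$$

*The coupling.* Let $H_t=2\theta\int_0^tI|\psi(U)|$. Let $Z'$ start at $1$, with profile $g_-$ and driving motion $B+H$. Between jumps, the gap $Z'-Z$ grows by the increments of $H$. The jump maps are increasing. So a lower bound $\delta$ on the gap survives a jump whenever $g_-(z+\delta)=g_+(z)$ at the landing point $z$ of $Z$. By (R1) and (R2), this holds in three cases:

1. $\delta=0$ and $z\in[0,3]$.
2. $\delta\in[0,\theta]$ and $z\in[1,2]$.
3. $\delta=\theta$ and $z\in[1,b]$.

Suppose that $t\le\tau$, that $Z_t\ge2$, and that the gap is non-negative on $[0,t)$. Let $t_1$ be the last time before $t$ at which $Z=1$, and let $t_2\le t$ be the next time at which $Z=2$. On $[t_1,t_2]$, the process stays in $[1,2]$ and has no upward jumps. So $B_{t_2}-B_{t_1}\ge1$. Since $|U|<1/4$, we get $\int_{t_1}^{t_2}\psi(U)\ge1/2$, and thus $H_{t_2}-H_{t_1}\ge\theta$. By case 2, the gap is at least $\theta$ at time $t_2$. By case 3, it is still at least $\theta$ at time $t$.

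It follows that the gap cannot first become negative at a jump landing in $[2,b]$. Case 1 excludes all other jumps. So $Z'\ge Z$ up to $\tau$. On the event $E=\{Z_\tau=b\}$, the process $Z'$ therefore reaches $b+\theta$ before $0$.

*The change of measure.* Let $M=2\theta\int_0^\tau I|\psi(U)|\,dB$ and $\Lambda=\exp(M+2\theta^2Q_\tau)$. Novikov's condition holds by (3), so $B+H$ is a Brownian motion under $\Lambda^{-1}d\mathbb P$. Hence $\mathbb E[\Lambda^{-1}\mathbf 1_E]\le p_-$.

With $q=(1-\kappa)/\kappa$, Hölder's inequality gives
$$
p_+=\mathbb P(E)\le p_-^{1-\kappa}\,(\mathbb E\Lambda^q)^\kappa .
$$
We have $\mathbb E\exp(2qM-8q^2\theta^2Q_\tau)\le1$. So the Cauchy–Schwarz inequality gives
$$
\mathbb E\Lambda^q\le\Big(\mathbb E\exp\big(4\theta^2(2q^2+q)Q_\tau\big)\Big)^{1/2}\le\sqrt3 .
$$
The last step uses (3) and $4\theta^2(2q^2+q)\le8\theta^2/\kappa^2=1/450$. ∎

**Proof of Lemma 5.** Let $\alpha_1,\alpha_2,\dots$ be the starting times of the trips before $\zeta$. By (R1), the dynamics on $[-1,1]$ are symmetric. So the sign of each trip is a fair coin, given its starting time and the history up to the end of the previous trip. The strong Markov property gives
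$$
P_{\rm in}=\tfrac12\,\mathbb E\sum_ip_-(\alpha_i),\qquad N^+(\mathcal S)=\tfrac12\,\mathbb E\sum_{i:\,\alpha_i\in\mathcal S}p_+(\alpha_i).
$$
By Lemma 6 and Hölder's inequality, $N^+(\mathcal S)\le2^{\kappa-1}N(\mathcal S)^\kappa(2P_{\rm in})^{1-\kappa}$. This is the first bound.

Between trips, jumps do not increase $|Z|$, so $Z_t^2-t$ is a supermartingale there. Each wait for a trip thus has conditional mean at least $1$, and $N(\mathcal S)\le\mathbb E\zeta$. The same argument shows, for deterministic $t$ and $t'$, that
$$
N([t,t+t'])\le(1+t')\,\mathbb P(\zeta>t). \tag{4}
$$

There are at most $T+1$ intervals without jumps. On each, $Z$ is a Brownian motion, whose mean exit time from $(-b-\theta,5)$ is less than $30$. So $\mathbb E\zeta\le60T$.

If $b=5$, then $P_{\rm out}=N^+([0,\infty))$. If also $(60T)^\kappa\le1.1$, then $P_{\rm out}\le1.1\sqrt{1-P_{\rm out}}$, because $\kappa\le1/2$. This forces $P_{\rm out}\le2/3$. ∎

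## 6 Flat Regions and Generic Losses

To gain the factor $\log\log T$, we surround a narrow well by a flat region. Let $L=\log T$, $\theta=10^{-3}(\log L)/L$ and $c=(4+\theta)R$. Define an even function $F$, vanishing on $[c+4R,\infty)$, by
$$
F'(y)=\begin{cases}\min\{y,\ R,\ c-y\},&0\le y\le c,\\-\min\{y-c,\ R,\ c+4R-y\},&c\le y\le c+4R.\end{cases} \tag{5}
$$
Then $F(0)=-\theta R^2$, and $F\ge0$ on $[c,\infty)$. The point $c$ is a ridge with parameters $(R,\theta,4)$, and $g_+(z)=\min\{z,1,(4-z)_+\}$ for $z\ge0$. In particular, positive trips have no upward jumps.

**Lemma 7.** *For the profile (5), all sufficiently large $T$, all $R>0$ and all schedules, $P_{\rm out}\le2/3$.*

**Proof.** All constants in this proof are universal. Divide the time axis of $Z$ into cells of length $v=L^{-1/2}$. Call a cell *warm* if the step sizes of the jumps in it sum to less than $1$, and *cold* otherwise. Let $\mathcal S$ be the set of times $s$ such that $[s,s+L^2+1]$ meets a warm cell. We split the trips that reach $5$ into three groups.

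*Trips starting in $\mathcal S$.* The jumps in a warm cell have total size less than $1$. If $B$ rises by $11$ over such a cell, then $\zeta$ has occurred by its end. This has probability at least $e^{-C/v}$. So on average at most $e^{C/v}$ warm cells begin before $\zeta$.

At most $CL^2/v$ further cells begin before $\zeta+L^2+1$. Each warm cell contributes an interval of length at most $L^2+2$ to $\mathcal S$. Summing (4) over these intervals gives $N(\mathcal S)\le e^{C\sqrt L}$. Since $\kappa\sqrt L\to0$, Lemma 5 gives
$$
N^+(\mathcal S)\le(1+o(1))P_{\rm in}^{1-\kappa}.
$$

*Long trips.* A trip cannot remain in $(0,5)$ throughout a unit interval on which $B$ falls by $5$. So the expected number of trips that remain there for time $L^2$ is at most $CTe^{-L^2/C}=o(1)$.

*The remaining trips.* Each of these first reaches $4$ at a time $t$ such that every cell meeting $[t,t+1]$ is cold. Put $a=L^{-1/8}$. Conditionally on the past, both of the following hold with probability at least $1-Ca$:

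- $B_{t+s}-B_t$ reaches $-3a$ before $s=1/2$ and before it reaches $1/2$.
- $B$ oscillates by at most $a/2$ on each subinterval of $[t,t+1]$ of length $v$.

The first estimate follows from the reflection principle and optional stopping. The second event fails with probability at most $Cv^{-1}e^{-a^2/(Cv)}$.

When both hold, $Z\le4-2a$ at a cell boundary before time $t+1/2+v$, unless the trip has ended, and $Z$ has not reached $5$. In each subsequent cell, $Z$ stays below $4-a$. Unless it drops below $a$, every jump lands where $g_+\ge a$. The jumps in the cell then total at least $a$, so $Z$ decreases by at least $a/2$ over the cell. Thus $Z$ drops below $a$ within $\lceil8/a\rceil$ cells, whose total length is $o(1)$.

A positive trip is a supermartingale. From below $a$, it reaches $5$ before $0$ with probability at most $a/5$. So the third group contributes at most
$$
Ca\,N^+([0,\infty))\le Ca\,(60T)^\kappa\le CL^{-1/8}L^{0.06}=o(1).
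$$

Adding the three groups gives $P_{\rm out}\le(1+o(1))\sqrt{1-P_{\rm out}}+o(1)$, which proves the lemma. ∎

**Proof of Theorem 3(b).** Let $\mathcal U_m$ be the set of $f\in\mathcal F$ such that $\mathcal E_f(T)>m\epsilon_T$ for some $T\ge m$. By Baire's theorem, it suffices to show that each $\mathcal U_m$ is open and dense.

Run the algorithm on two losses $f$ and $\hat f$ with the same start, schedule and noise. Then
$$
\|x_{k+1}-\hat x_{k+1}\|\le\tfrac32\|x_k-\hat x_k\|+\tfrac12\|\nabla f-\nabla\hat f\|_\infty .
$$
This bound is uniform over schedules. So $\mathcal E_f(T)$ is continuous in $f$ for fixed $T$, and $\mathcal U_m$ is open.

For density, take $f\in\mathcal F$. After translating and adding a constant, assume that its minimum is $f(0)=0$. Then $0\le f(x)\le\|x\|^2/2$ and $\|\nabla f(x)\|\le\|x\|$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-2$ and to $1$ above $-1$. For large $M$, put $\chi(x)=\chi_0(M^{-1}\log\|x\|)$. Then
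$$
\|\nabla\chi(x)\|\le\frac{C}{M\|x\|},\qquad\|\nabla^2\chi(x)\|\le\frac{C}{M\|x\|^2}.
$$
So $\chi f$ has a $(1+C/M)$-Lipschitz gradient. The function $\tilde f=\chi f/(1+C/M)$ is non-negative, belongs to $\mathcal F$, and vanishes on a ball. It tends to $f$ in $C^1$ as $M\to\infty$.

For any small $R$, that ball contains six disjoint balls of radius $10R$. One of them, $\mathcal B(x^\star,10R)$, contains $x_0$ with probability at most $1/6$. With $F$ from (5), set
$$
f_T(x)=\tilde f(x)+F(\|x-x^\star\|).
$$
Then $f_T\in\mathcal F$, and its $C^1$ distance from $\tilde f$ is $O(R)$, uniformly in $T$.

Lemma 4, with $d=c+5R$, and Lemma 7 show that $\|x_T-x^\star\|\ge c$ with probability at least $1/6$. Therefore, for all large $T$,
$$
\mathcal E_{f_T}(T)\ge\frac{\theta R^2}{6}=\frac{R^2}{6000}\cdot\frac{\log\log T}{\log T}.
$$
By the hypothesis on $\epsilon_T$, this exceeds $m\epsilon_T$ for some $T\ge m$. For that $T$, we have $f_T\in\mathcal U_m$. ∎

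## 7 Upper Bounds from Two-Stage Schedules

Assume that $\min_{\mathcal K}\bar f=0$. Let $\pi_\beta$ be the law on $\mathcal K$ with density proportional to $e^{-\beta\bar f}$. Let $P_t$ be the semigroup of the normally reflected diffusion with drift $-\nabla\bar f$ and noise coefficient $\sqrt{2/\beta}$. It is reversible for $\pi_\beta$, with Dirichlet form $\beta^{-1}\int\|\nabla\cdot\|^2d\pi_\beta$.

We use four facts from Lamperski (2021). The constants depend on the problem, but not on $\beta\ge1$.

- **(F1)** For $T\ge e^{C\beta}$, some constant step size gives $W_1(\mathcal L(x_T),\pi_\beta)\le e^{C\beta}T^{-1/5}$ (Theorem 1 and Proposition 2).
- **(F2)** For constant parameters with $1/\eta\ge2$ an integer, $W_1(\mathcal L(x_{1/\eta}),\mathcal L(x_0)P_1)\le C\eta^{1/5}$ (Lemmas 9–12).
- **(F3)** Diffusions started at $x$ and $y$ can be coupled so that, until they meet, their distance is at most $\|x-y\|+Dt+\sqrt{8/\beta}\,B_t$ (proof of Proposition 7).
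- **(F4)** If a convex body $\mathcal K'\subset\mathcal K$ contains a minimizer, the mean of $\bar f$ under $\pi_\beta(\cdot\mid\mathcal K')$ is at most $n\log(C_{\mathcal K'}\beta)/\beta$ (Appendix D).

Taking $\beta$ to be a small multiple of $\log T$ in (F1) and (F4) gives the rate $O(\log\log T/\log T)$ quoted in the introduction.

By the first-passage formula for Brownian motion with drift, the coupling in (F3) fails to meet by time $1$ with probability at most $C\beta\|x-y\|$. Hence
$$
W_1(\mu P_t,\nu P_t)\le C\beta\,W_1(\mu,\nu),\qquad t=0,1,2,\dots \tag{6}
$$

**Proof of Theorem 3(a).** Fix $h\in(0,1)$. Constants may now depend on $h$. Let $\{y_i\}$ be a maximal $h$-separated set of minimizers, and put $\mathcal K_i=\mathcal K\cap\mathcal B(y_i,2h)$. Each point lies in at most $5^n$ of these sets, and $\bar f\le2uh$ on each. By compactness, there is $\delta\in(0,h]$ with $\bar f\ge3\delta$ outside their union.

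Let $\beta$ be large and let $t=\lceil e^{6uh\beta}\rceil$. Let $\nu$ be $\pi_{\sqrt\beta}$ conditioned on $\{\bar f\le\delta\}$. The set $\{\bar f\le\delta/2\}$ has positive volume, so
$$
W_1(\nu,\pi_{\sqrt\beta})\le Ce^{-\delta\sqrt\beta/2},\qquad\pi_\beta(\bar f\ge3\delta)\le Ce^{-2\delta\beta}.
$$
The normalizing constant of $\pi_\beta$ is non-increasing in $\beta$, so $d\nu/d\pi_\beta\le2e^{\delta\beta}$. The density $\rho=d(\nu P_t)/d\pi_\beta$ obeys the same bound. Thus $\nu P_t$ has mass at most $Ce^{-\delta\beta}$ outside $\bigcup_i\mathcal K_i$.

The spectral theorem gives $\int\|\nabla\rho\|^2d\pi_\beta\le4\beta e^{2\delta\beta}/t$. On $\mathcal K_i$, the density of $\pi_\beta$ varies by a factor of at most $e^{2uh\beta}$. Let $\rho_i$ be the mean of $\rho$ under $\pi_\beta(\cdot\mid\mathcal K_i)$. The Poincaré inequality on the convex body $\mathcal K_i$ gives
$$
\int_{\mathcal K_i}(\rho-\rho_i)^2d\pi_\beta\le Ce^{2uh\beta}\int\|\nabla\rho\|^2d\pi_\beta\le C\beta e^{-2uh\beta}.
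$$
Replacing $\rho$ by $\rho_i$ on each $\mathcal K_i$ and applying (F4) yields
$$
\int\bar f\,d(\nu P_t)\le\frac{5^nn\log(C\beta)}{\beta}+O(\beta^{-2}). \tag{7}
$$

Now run $t$ steps at inverse temperature $\sqrt\beta$, as in (F1). Then run $t^{11}$ steps at inverse temperature $\beta$, with $\eta=t^{-10}$. Telescope over the $t$ unit time intervals of the second stage, using (F2) and (6). The $W_1$ distance of the final law from $\nu P_t$ is at most
$$
C\beta\Big(e^{C\sqrt\beta}t^{-1/5}+e^{-\delta\sqrt\beta/2}+t\eta^{1/5}\Big)=O(\beta^{-2}).
$$
For $\beta=\log T/(70uh)$ and large $T$, this schedule has at most $T$ steps. So (7) gives
$$
\limsup_{T\to\infty}\ \mathcal E_f(T)\,\frac{\log T}{\log\log T}\le70\cdot5^nnuh .
$$
Letting $h\to0$ completes the proof. ∎

**Proof of Proposition 2.** By the Łojasiewicz gradient inequality and compactness, there is $0<\delta<\min_{\partial\mathcal K}f$ such that $\|\nabla f\|\ge f/C$ on $\{f\le\delta\}$. Apply (F1) for the first half of the run, with $\beta$ a small multiple of $\log T$. The iterate then lies in $\{f\le\delta\}$, except with probability polynomially small in $T$.

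For the second half, use noiseless steps of size $1/2$. The loss does not increase along these steps, so from $\{f\le\delta\}$ they never meet $\partial\mathcal K$. They satisfy $f(x_{k+1})\le f(x_k)-f(x_k)^2/C$, which gives $f(x_T)=O(1/T)$. ∎

## 8 Conclusions and Future Work

We have shown that schedules improve the optimization guarantee of PSGLA from $O(\log\log T/\log T)$ to $o(\log\log T/\log T)$, and that no specific faster rate holds for all losses. A single smooth loss forces $\exp(\epsilon^{-1+o(1)})$ steps at every small accuracy $\epsilon$.

The lower bounds concern the last iterate, steps of at most half the inverse Lipschitz constant, and schedules fixed before the run. They do not cover methods that observe loss values and keep the best point. Two questions remain. The first is the optimal size of the $o(1)$ term in Theorem 1, since Theorem 3(b) holds only along a sequence of horizons. The second is whether a fixed smooth loss can also defeat all schedules for algorithms with momentum, where the scalar duality of Lemma 4 is unavailable.

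## References

- A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30, 1998.
- M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.
- O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.*, 20, 1992.
- T.-S. Chiang, C.-R. Hwang, and S.-J. Sheu. Diffusion for global optimization in $\mathbb R^n$. *SIAM J. Control Optim.*, 25, 1987.
- A. Daeijavad and S. Asoodeh. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.
- B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13, 1988.
- F. B. Knight. Brownian local times and taboo processes. *Trans. Amer. Math. Soc.*, 143, 1969.
- I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.
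- A. Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. *COLT*, 2021. Numbering follows the arXiv version of December 2020.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, and S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
- M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
- S. Rubenthaler, T. Rydén, and M. Wiktorsson. Fast simulated annealing in $\mathbb R^d$ and an application to maximum likelihood estimation. arXiv:math/0609353, 2006.
- D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.*, 4, 1976.
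- W. Tang and X. Y. Zhou. Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law. arXiv:2102.02339, 2021.
- Y. Zheng and A. Lamperski. Constrained Langevin algorithms with L-mixing external random variables. arXiv:2205.14192, 2022.
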